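# Asymptotically Optimal Error-Energy Bounds for Adaptive Gradient Algorithms in $\ell_p$ Norms

Claude

*Autonomous unpublished manuscript*

***Abstract*— The paper determines, to leading order in the filter length $M$, the best error-energy bound that a causal adaptive filter can guarantee when the regressors are bounded in an $\ell_p$ norm, $2\le p\le\infty$, and the weights are measured in the dual norm. With unit gain on the noise energy, the smallest coefficient of the initial weight-error energy is $(1+o(1))(p-1)(1-M^{-2/p})$ as $M\to\infty$, uniformly in $p$. For $p=\infty$ it is $2\ln M+O(\ln\ln M)$, against about $2e\ln M$ for the $p$-norm LMS bound. Explicit gradient recursions attain these values with no prior bound on the weights or the noise. The matching lower bounds use regressors without shift structure and hold even for noise-free data.**

## I. Introduction

The least-mean-squares (LMS) algorithm is robust in a precise, deterministic sense. For suitably bounded step-sizes, the energy of its estimation errors is at most the noise energy plus the energy of the initial weight error. Hassibi, Sayed, and Kailath [2] showed that LMS is optimal in this $H^\infty$ sense. Sayed and Rupp [1] obtained local and finite-horizon forms of the bound for time-variant step-sizes.

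These results are Euclidean. They are costly for long filters with peak-limited inputs and few significant taps, because the coefficient of the initial error then grows linearly with the length $M$. Kivinen, Warmuth, and Hassibi [3] extended the bound to the $p$-norm algorithms of [4], [5], and Azizan and Hassibi [6] treated general mirror-descent recursions. For regressors bounded in $\ell_p$ and weights measured in the dual norm, the best coefficient known to us is the one that follows from [3]. It equals $p-1$ for moderate $p$ and about $2e\ln M$ for $p=\infty$.

If a bound $R$ on the $\ell_1$ norm of the weights is known in advance, the exponentiated-gradient algorithm [7] gives the term $2R^2\ln(2M)$. That guarantee does not shrink with the actual weights, and it is lost if $R$ is too small. Lower bounds of order $\ln M$ go back to [8].

This paper shows that the optimal coefficient is asymptotic, as $M\to\infty$ and uniformly in $2\le p\le\infty$, to

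$$K(p,M)=(p-1)\left(1-M^{-2/p}\right),\qquad K(\infty,M)=2\ln M. \tag{1}$$

We construct gradient recursions that satisfy local and global bounds of the type in [1] with coefficient at most $\min\{p-1,(\sqrt K+\sqrt3)^2\}$. We also show that no causal algorithm achieves a smaller leading term, even without noise. The bound of [3] is therefore asymptotically optimal exactly when $p=o(\ln M)$. Otherwise we improve it, by a factor that reaches $e$ at $p=\infty$. At $p=2$ we recover the bound of [1], which is already optimal there. As a by-product we obtain the asymptotically best constant in the martingale form of Nemirovski's inequality [9], [10].

### A. Notation

Data are real or complex, $*$ denotes conjugate transposition, and $M\ge2$. The regressors $u_i$ are rows, and other vectors are columns unless stated otherwise. A general norm is written $\|\cdot\|$, and its dual is $\|w\|_*=\max_{\|h\|\le1}\operatorname{Re}w^*h$. For a row we put $\|u\|=\|u^*\|$. The dual of $\|\cdot\|_p$ is $\|\cdot\|_q$, where $1/p+1/q=1$. Throughout, $L=\ln M$.

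## II. The LMS and $p$-Norm Algorithms

All algorithms considered here accumulate instantaneous gradients in a vector $\theta_i$ and map that vector to a weight estimate:

$$\theta_i=\theta_{i-1}+\mu(i)u_i^*[d(i)-u_iw_{i-1}],\qquad w_i=w_{-1}+\frac{g(\theta_i)}{C}. \tag{2}$$

Here $\theta_{-1}=0$, $w_{-1}$ is an initial guess, and $\mu(i)>0$. LMS corresponds to $g(x)=x$ and $C=1$. The $p$-norm algorithm takes $g$ to be the gradient of $\frac12\|x\|_p^2$ and $C=p-1$.

### A. The Data Model

The data obey

$$d(i)=u_iw+v(i), \tag{3}$$

where $w$ is unknown and $v(i)$ is arbitrary. We write

$$\tilde w_i=w-w_i,\qquad e_a(i)=u_i\tilde w_{i-1},\qquad e_p(i)=u_i\tilde w_i.$$

Three questions are treated.

1. Which maps $g$ yield local and global energy bounds in a given norm? See Theorem 1.
2. How small can $C$ be made in the $\ell_p$ norms? See Theorem 2.
3. Can any causal algorithm do better? See Theorems 3 and 4.

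## III. Energy Bounds from Potentials

The argument of this section is the usual one for mirror descent [3], [6], arranged to isolate the constant that matters.

Call a function $\Phi$, together with a map $g$, a *potential of level $C$* for the norm $\|\cdot\|$ if $\Phi(0)=0$ and, for all $x$ and $h$,

$$\Phi(x)\ge\|x\|^2,\qquad \Phi(x+h)\le\Phi(x)+2\operatorname{Re}g(x)^*h+C\|h\|^2. \tag{4}$$

Taking $x=0$ and $h$ small shows that $g(0)=0$. Run (2) with this $g$ and $C$, and define

$$V(x)=C\|\tilde w_{-1}\|_*^2-2\operatorname{Re}\tilde w_{-1}^*x+\Phi(x)/C,\qquad V_i=V(\theta_i).$$

The first inequality in (4) gives $V\ge0$. The second gives

$$0\le V(\theta_i+h)\le V_i-2\operatorname{Re}\tilde w_i^*h+\|h\|^2. \tag{5}$$

Minimizing the right-hand side over $h$ shows that $V_i\ge\|\tilde w_i\|_*^2$.

Next apply (5) at time $i-1$ with $h=\mu(i)u_i^*[e_a(i)+v(i)]$. If $\mu(i)\|u_i\|^2\le1$, then

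$$\begin{aligned}V_i-V_{i-1}&\le\mu(i)\left(|e_a(i)+v(i)|^2-2\operatorname{Re}\,e_a^*(i)[e_a(i)+v(i)]\right)\\&=\mu(i)\left(|v(i)|^2-|e_a(i)|^2\right).\end{aligned}$$

Moreover, $\mu(i)|u\tilde w_i|^2\le V_i$ for every row $u$ with $\mu(i)\|u\|^2\le1$. Since $V_{-1}=C\|\tilde w_{-1}\|_*^2$, we have proved the following.

**Theorem 1:** Let (2) be built from a potential of level $C$, and assume $\mu(i)\|u_i\|^2\le1$ for all $i$. Then $V_i\ge\|\tilde w_i\|_*^2$ and

$$V_i+\mu(i)|e_a(i)|^2\le V_{i-1}+\mu(i)|v(i)|^2. \tag{6}$$

On the left of (6), $V_i$ may be replaced by $\mu(i)|e_p(i)|^2$. If $\mu(i)\|u_{i+1}\|^2\le1$, it may also be replaced by $\mu(i)|e_a(i+1)|^2$. For every $N$,

$$\|\tilde w_N\|_*^2+\sum_{i=0}^N\mu(i)|e_a(i)|^2\le C\|\tilde w_{-1}\|_*^2+\sum_{i=0}^N\mu(i)|v(i)|^2. \tag{7}$$

### A. Interpretation

The quantity $V_i$ is a stored energy, and (6) is a passivity relation. For the Euclidean norm and $\Phi(x)=\|x\|_2^2$ we have $V_i=\|\tilde w_i\|_2^2$. Then (6) and (7) are relations (10) and (14) of [1].

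In every norm the noise enters with gain one, so the whole cost of the geometry lies in $C$. The task is to find potentials of low level.

## IV. Potentials with a Self-Tuned Scale

We build potentials by minimizing over an auxiliary scale $\sigma$. The advantage is that curvature needs to be controlled only where $\sigma$ is stationary.

**Lemma 1:** Let $W(x,\sigma)$, $\sigma>0$, be twice continuously differentiable, and assume the following.

1. $W(x,\sigma)\ge\|x\|^2$, and $W(tx,t^2\sigma)=t^2W(x,\sigma)$ for $t>0$.
2. $W\to\infty$ as $\sigma\to0$ and as $\sigma\to\infty$, uniformly on compact sets of nonzero $x$.
3. Whenever $x\ne0$ and $\partial W/\partial\sigma=0$, we have for all $h$
$$W''[h]:=\tfrac12\tfrac{d^2}{dt^2}W(x+th,\sigma)\big|_{t=0}\le C\|h\|^2 .$$

Then $\Phi(x)=\min_\sigma W(x,\sigma)$, with $\Phi(0)=0$, is a potential of level $C$. For $x\neq0$, $2g(x)$ is the gradient of $W(\cdot,\sigma)$ at $x$, for a minimizing $\sigma$.

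The proof is in Appendix A.

### A. Finite $p$

Let $2<p<\infty$. Put $\nu=1-2/p$ and $\lambda=M^{-2/p}$. Choose $0\le b<1$, set $a=b\lambda$, and define

$$r_j=a+(1-a)\frac{|x_j|^2}{\sigma},\qquad T=\sum_{j=1}^M r_j^{p/2},\qquad W=\frac{\sigma}{1-a}\left(\frac2pT+\nu-a\right). \tag{8}$$

The associated map has entries $g_j(x)=r_j^{p/2-1}x_j$. The choice $b=0$ gives $\Phi(x)=\|x\|_p^2$. We check the three conditions of Lemma 1.

*Condition 1.* For a vector $z\ge0$ we have $\|a\mathbf 1+z\|_{p/2}\ge a+\|z\|_{p/2}$. To see this, pair with a nonnegative unit vector of the dual norm that attains $\|z\|_{p/2}$; its entries sum to at least one. Hence

$$\frac2pT+\nu\ge T^{2/p}\ge a+(1-a)\frac{\|x\|_p^2}{\sigma},$$

which gives $W\ge\|x\|_p^2$. Homogeneity is clear.

*Condition 2.* The limit $\sigma\to0$ follows from $p>2$. Also $T\ge Ma^{p/2}=b^{p/2}$. The bracket in (8) is thus at least $b-a>0$ if $b>0$, and at least $\nu$ if $b=0$. This settles $\sigma\to\infty$.

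*Condition 3.* Put $Q=\sum_j r_j^{p/2}(1-a/r_j)$, reading $a/r_j$ as zero when $a=0$. Differentiation gives

$$W''[h]\le\sum_j r_j^{p/2-1}\left[1+(p-2)\left(1-\frac a{r_j}\right)\right]|h_j|^2 .$$

Apply Hölder's inequality with exponents $1/\nu$ and $p/2$, and use $0\le1-a/r_j\le1$. This yields

$$W''[h]\le\left[T^\nu+(p-2)Q^\nu\right]\|h\|_p^2. \tag{9}$$

The stationarity condition $\partial W/\partial\sigma=0$ reads $Q=\frac2pT+\nu-a$. With $\xi=\nu(T-1)$, it can be written in either of the forms

$$T-Q=\xi+a,\qquad Q=1-a+\frac{2\xi}{p-2}.$$

On the other hand, Hölder's inequality and the concavity of $T^\nu$ give

$$T-Q=a\sum_jr_j^{p/2-1}\le bT^\nu\le b(1+\xi).$$

Therefore $\xi\le\tau:=(b-a)/(1-b)$.

Insert $T^\nu\le1+\xi$ and $Q^\nu\le1+\nu(Q-1)$ in (9), and use $\nu(p-2)\ge p-4$. Condition 3 follows with

$$C=p-1-(p-4)a+3\tau. \tag{10}$$

For $b=0$ this is $p-1$. If $(\sqrt K+\sqrt3)^2<p-1$, take instead $b=1-\delta$ with $\delta=\sqrt{3K}/(p-1)<1$. Since $K=(p-1)(1-\lambda)$, (10) is then at most

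$$K+(p-1)\lambda\delta+3+\frac{3(1-\lambda)}{\delta}\le K+2\sqrt{3K}+3 .$$

### B. The Case $p=\infty$

Put $s=\sqrt{3L/2}$ and $\ell=L+s>1$, and define

$$\rho_j=e^{\ell(|x_j|^2/\sigma-1)},\qquad T=\sum_j\rho_j,\qquad W=\frac\sigma\ell\,(T+\ell-1). \tag{11}$$

Now $g_j(x)=\rho_jx_j$. The inequality $e^y\ge1+y$, applied to the largest entry, gives $W\ge\|x\|_\infty^2$. Homogeneity and Condition 2 are immediate.

With $Q=\sum_j\rho_j|x_j|^2/\sigma$, differentiation gives

$$W''[h]\le(T+2\ell Q)\|h\|_\infty^2 ,$$

and stationarity reads $\ell Q=T+\ell-1$. By the convexity of $y\ln y$,

$$\ell Q=\sum_j\rho_j(\ell+\ln\rho_j)\ge\ell T+T\ln\frac TM=sT+T\ln T\ge sT+T-1 .$$

Hence $T\le\ell/s$, and

$$T+2\ell Q=3T+2\ell-2\le2L+2s+\frac{3L}{s}+1=2L+2\sqrt{6L}+1 .$$

These calculations, with a refinement given in Appendix A, prove our first main result.

**Theorem 2:** For $M\ge2$ and $2\le p\le\infty$, the norm $\|\cdot\|_p$ has an explicit potential of level

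$$C=\min\left\{p-1,\ \left(\sqrt{K(p,M)}+\sqrt3\right)^2\right\}. \tag{12}$$

For $p=\infty$, the potential (11) has level $2L+2\sqrt{6L}+1$. A second explicit potential has level $2L+6\ln L+O(1)$ as $M\to\infty$. The corresponding recursions (2) satisfy (6) and (7), with $\|\cdot\|_*=\|\cdot\|_q$, whenever $\mu(i)\|u_i\|_p^2\le1$.

In (8) and (11), $W$ is convex in $\sigma$. Each iteration therefore needs one scalar convex search, at $O(M)$ operations per evaluation. Weights of the form $x_je^{cx_j^2}$, with $c$ fixed by a scalar equation, appear in the NormalHedge algorithm [11] for prediction with expert advice. Here the equation is instead the stationarity condition of $W$, which is what provides the curvature bound.

## V. Minimax Optimality of Gradient Recursions

A causal algorithm produces an estimate $\hat z(i)$ of $u_iw$ as an arbitrary function of $u_0,\dots,u_i$ and $d(0),\dots,d(i-1)$. Let $C^\star$ be the infimum of the constants $C$ for which some causal algorithm guarantees

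$$\sum_{i=0}^N|u_iw-\hat z(i)|^2\le C\|w\|_*^2+\sum_{i=0}^N|v(i)|^2 \tag{13}$$

for all $N$, $w$, $v(\cdot)$, and all regressors with $\|u_i\|\le1$. Let $C^0$ be the same infimum when only noise-free data are allowed. Clearly $C^0\le C^\star$.

We first note that nothing is lost by restricting attention to recursions of the form (2).

**Theorem 3:** For every norm, the following numbers are equal:

1. $C^\star$;
2. the infimum of the levels of potentials;
3. the best constant $C$ in the inequality
$$E\Big\|\sum_i\zeta_i\Big\|^2\le C\sum_iE\|\zeta_i\|^2 \tag{14}$$
over finite, finitely valued martingale difference sequences $\zeta_i$.

The proof, in Appendix B, adapts a known method. The link between (14) and smooth functions is due to Pisier [12], and its use in online learning is developed in [13], [14]. Theorem 3 does not evaluate the constant. That is done by our second main result.

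**Theorem 4:** There is a sequence $\eta_M\to0$ such that, for the norm $\|\cdot\|_p$ and all $2\le p\le\infty$,

$$(1-\eta_M)K(p,M)\le C^0\le C^\star\le(1+\eta_M)K(p,M). \tag{15}$$

For $p=\infty$ and all sufficiently large $M$,

$$2L-19\ln L\le C^0\le C^\star\le2L+6\ln L+O(1). \tag{16}$$

The upper bounds follow from Theorem 2. Indeed, for $p\le\sqrt L$ we have $(p-1)/K\le(1-e^{-2\sqrt L})^{-1}$. For $p>\sqrt L$, $K$ tends to infinity uniformly because it increases with $p$, so $(\sqrt K+\sqrt3)^2/K\to1$. The lower bounds are proved in Appendix C.

Since the lower bounds concern $C^0$, allowing a larger gain on the noise in (13) cannot reduce the leading term. By Theorem 3, (15) and (16) also give the best constant in (14).

### A. Discussion and a Numerical Example

Under an $\ell_p$ constraint on the regressors, one may run the $r$-norm algorithm of [3] for any $2\le r\le p$. The best resulting level is

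$$C_{\rm old}=\min_{2\le r\le p}(r-1)M^{2/r-2/p}.$$

This is also the constant for (14) that follows from the smoothness of the $r$-norms [9], [10].

Let $M\to\infty$ with $p/(2L)\to\beta$. By (15), $C_{\rm old}/C^\star\to1$ if $\beta=0$. Otherwise

$$\frac{C_{\rm old}}{C^\star}\to\begin{cases}(1-e^{-1/\beta})^{-1},&0<\beta\le1,\\[2pt] e\big/\big(\beta(e^{1/\beta}-1)\big),&1\le\beta<\infty,\\[2pt] e,&\beta=\infty.\end{cases}$$

Each of these limits exceeds one.

The improvement is visible at practical lengths. The table lists the proved levels for $p=\infty$.

| $M$ | LMS | $C_{\rm old}$ | Potential (11) |
|---|---|---|---|
| $2^{10}$ | $2^{10}$ | 34.9 | 27.8 |
| $2^{20}$ | $2^{20}$ | 72.6 | 47.0 |

## VI. Algorithms with Matrix Weights

The construction also applies to low-rank estimation. Arrange the weights and regressors as $m\times m$ matrices, and let $\|\cdot\|$ be the spectral norm. Its dual is the nuclear norm.

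**Theorem 5:** For the spectral norm, both $C^0$ and $C^\star$ equal $2\ln m+O(\ln\ln m)$ as $m\to\infty$.

*Proof:* Diagonal matrices give the lower bound, by (16).

For the upper bound, let

$$X=\begin{bmatrix}0&x\\x^*&0\end{bmatrix},$$

and let $H$ be the same dilation of $h$. Use the potential (17) of Appendix A with $M=2m$, replacing the entries of $x$ by the eigenvalues $\lambda_j$ of $X$. For fixed $\sigma$ it equals $\operatorname{tr}\phi(X)$ plus a constant, where $\phi''$ is nonnegative and convex.

In an eigenbasis of $X$, the Daleckii–Krein formula [15, Ch. V] gives

$$\frac{d^2}{dt^2}\operatorname{tr}\phi(X+tH)\Big|_{t=0}=\sum_{j,k}\frac{\phi'(\lambda_j)-\phi'(\lambda_k)}{\lambda_j-\lambda_k}|H_{jk}|^2 ,$$

where the quotient is $\phi''(\lambda_j)$ for equal eigenvalues. By convexity, each quotient is at most $\frac12[\phi''(\lambda_j)+\phi''(\lambda_k)]$. The sum is therefore at most

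$$\operatorname{tr}\left(\phi''(X)H^2\right)\le\|h\|^2\sum_j\phi''(\lambda_j).$$

This is the curvature estimate used in the vector case. The other steps involve only the eigenvalues and are unchanged. ∎

## VII. Concluding Remarks

The Euclidean contraction property of LMS is one endpoint of a family of bounds (7), whose optimal coefficient is $K(p,M)$ to leading order. The coefficient is attained by gradient recursions that differ from the $p$-norm algorithm through an offset and a self-tuned scale.

Two matters remain open. We have not evaluated $C^\star$ exactly for finite $M$ and $p>2$. We have also not determined the noise-free constant for regressors restricted to a tapped delay line, although all our upper bounds apply to such regressors.

## Appendix A
## Proof of Lemma 1 and the Refined Potential

**1) Proof of Lemma 1.** By Condition 2, the minimum is attained and $\Phi$ is continuous away from the origin. By Condition 1, $\Phi(x)\ge\|x\|^2$ and $\Phi(tx)=t^2\Phi(x)$ for $t>0$. Hence $\Phi$ is continuous everywhere.

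Fix a line $x+th$, $h\ne0$, that misses the origin, and let $C'>C$. Suppose that $\Phi(x+th)-C't^2\|h\|^2$ is not concave in $t$. After subtraction of a suitable affine function, it has a local minimum at some $t_0$.

Replace $\Phi$ by $W(\cdot,\sigma)$, where $\sigma$ is a minimizer at $x+t_0h$. The new function lies above the old one and agrees with it at $t_0$, so it also has a local minimum there. By Condition 3 its second derivative at $t_0$ is negative, a contradiction.

Letting $C'\downarrow C$ shows that

$$\psi(t)=\Phi(x+th)-Ct^2\|h\|^2$$

is concave. By continuity, this also holds on lines through the origin.

If $x\neq0$, then $\psi$ is touched from above at $t=0$ by a smooth function of slope $2\operatorname{Re}g(x)^*h$. Concavity gives $\psi(1)\le\psi(0)+2\operatorname{Re}g(x)^*h$, which is (4). If $x=0$, then $\psi(t)=t^2\psi(1)$ for $t>0$. Thus $\psi(1)\le0$, which is (4) with $g(0)=0$. ∎

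**2) The refined potential for $p=\infty$.** We use an approximate self-similar solution of the heat equation. Functions of this kind go back to Davis [16] and are used for prediction with many experts in [17].

Fix an integer $k\ge2$, and put

$$f(y)=\kappa\sum_{n\ge2}c_ny^{2n},\qquad c_n=\frac{6}{n(n-1)(2n-1)!!},\qquad\kappa=\frac{2(2k)^{-k}}{c_k}.$$

Stirling's formula gives $(2k-1)!!\le\sqrt2\,(2k/e)^k$, so $\kappa\le k^2e^{-k}/2$. Since $c_2=1$ and $(2n+2)(2n+1)c_{n+1}=(2n-2)c_n$,

$$f''=yf'-2f+12\kappa y^2,\qquad yf'-2f\ge2\kappa y^4 .$$

Define

$$W(x,\sigma)=\sigma\Big[2k+\sum_jf(y_j)\Big],\qquad y_j=|x_j|/\sqrt\sigma . \tag{17}$$

Bernoulli's inequality gives $f(y)\ge2\left(y^2/(2k)\right)^k\ge y^2-2k$. Together with $f\ge0$, this yields $W\ge\|x\|_\infty^2$. Homogeneity is clear, and Condition 2 follows from $f(y)\ge\kappa y^4$.

Stationarity reads $\sum_j[y_jf'(y_j)-2f(y_j)]=4k$. Consequently

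$$\sum_jy_j^4\le\frac{2k}{\kappa},\qquad\sum_jy_j^2\le\sqrt{\frac{2kM}{\kappa}} .$$

Differentiating the series term by term, we obtain

$$\frac{W''[h]}{\|h\|_\infty^2}\le\frac12\sum_jf''(y_j)=2k+6\kappa\sum_jy_j^2\le2k+6\sqrt{k^3Me^{-k}} .$$

For $k=\lceil L+3\ln L\rceil$, the right-hand side is $2L+6\ln L+O(1)$. ∎

## Appendix B
## Proof of Theorem 3

A potential of level $C$ gives (13), by Theorem 1 with $\mu(i)=1$ and $w_{-1}=0$. It also gives (14), by taking expectations in (4) along the martingale.

Let $C_2$ be the best constant in (14) over the special sequences $\zeta_i=\epsilon_iu_i^*$. Here $u_i$ is a unit vector determined by the past, and, given the past, $\epsilon_i$ is real, has mean zero, and takes at most two values. Then $C_2$ is at most the third number in the theorem. It remains to show that $C_2\le C^\star$ and that a potential exists at every level $C>C_2$.

**1) The inequality $C_2\le C^\star$.** Feed an algorithm satisfying (13) with the regressors $u_i$ and the data $d(i)=\hat z(i)+\epsilon_i$. These data are consistent with every $w$, for $v(i)=d(i)-u_iw$. With $Z=\sum_i\zeta_i$, (13) becomes

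$$2\operatorname{Re}w^*Z-C\|w\|_*^2\le\sum_i\left[\epsilon_i^2+2\epsilon_i\operatorname{Re}\hat z(i)\right].$$

The maximum of the left-hand side over $w$ is $\|Z\|^2/C$. The cross terms on the right have mean zero, so (14) follows.

**2) Construction of a potential.** For $C>C_2$, define

$$\Phi(x)=\sup E\Big[\|x+Z\|^2-C\sum_i\epsilon_i^2\Big],$$

where the supremum is over the special sequences, including the empty one. The function $\Phi$ is finite, because $\|x+Z\|^2\le(1+\gamma)\|Z\|^2+(1+1/\gamma)\|x\|^2$ for every $\gamma>0$. It is convex, $\Phi(0)=0$, and $\Phi(x)\ge\|x\|^2$.

Let $h$ be a unit vector and let $\epsilon$ be two-valued with mean zero. Taking the step $\epsilon h$ and then continuing almost optimally shows that

$$\Phi(x)\ge E\left[\Phi(x+\epsilon h)-C\epsilon^2\right].$$

Hence $t\mapsto\Phi(x+th)-Ct^2$ is concave.

Let $2g(x)$ be a subgradient of $\Phi$ at $x$. This concave function is touched from below at $t=0$ by a smooth function of slope $2\operatorname{Re}g(x)^*h$. It is therefore differentiable at zero with that slope, and it lies below its tangent. This is (4). ∎

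## Appendix C
## Proof of the Lower Bounds of Theorem 4

The data constructed below are real and noise-free.

**1) A product construction.** Suppose that $G$ is an $n\times B$ matrix with entries $\pm1$, and that $\delta,\rho>0$ have the following property. For every $\varepsilon\in\{\pm1\}^n$ there is a probability vector $\pi(\varepsilon)$ with

$$G\pi(\varepsilon)=\delta\varepsilon,\qquad\|\pi(\varepsilon)\|_q\le\rho B^{-1/p}. \tag{18}$$

We claim that, whenever $B^k\le M$,

$$C^0\ge n\delta^2\sum_{m=1}^k\rho^{-2m}. \tag{19}$$

We use $B^k$ coordinates and set the others to zero. The weight vector will be $w=\pi_1\otimes\cdots\otimes\pi_k$, with one factor chosen in each of $k$ stages.

At stage $l$, put $m=k-l+1$ and $P=\pi_1\otimes\cdots\otimes\pi_{l-1}$, the empty product being $1$. Choose a real row $y$ with $\|y\|_p=1$ and $yP=\|P\|_q$. For $j=1,\dots,n$, present the regressor

$$u=B^{-m/p}\,y\otimes G_j\otimes\mathbf 1^{\mathsf T},$$

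where $G_j$ is row $j$ of $G$ and $\mathbf 1$ has length $B^{m-1}$. Then $\|u\|_p=1$.

After seeing the estimate $\hat z$, choose $\varepsilon_j=\pm1$ with $\varepsilon_j\operatorname{Re}\hat z\le0$, and return

$$d=B^{-m/p}\|P\|_q\,\delta\varepsilon_j .$$

At the end of the stage, set $\pi_l=\pi(\varepsilon)$.

The later factors are probability vectors, so (18) gives $d=uw$ for the final $w$. Also $\|w\|_q\le\|P\|_q\,\rho^mB^{-m/p}$. Each of the $n$ errors of the stage therefore satisfies

$$|uw-\hat z|\ge|d|\ge\delta\rho^{-m}\|w\|_q .$$

Summing the squares proves (19).

**2) The range $2\le p\le\sqrt L$.** Take $B=2$, $n=1$, $G=[1\ \ {-1}]$, and

$$\pi(\varepsilon)=\tfrac12[1+\delta\varepsilon\ \ \ 1-\delta\varepsilon]^{\mathsf T},\qquad 0<\delta<1 .$$

For $1\le q\le2$, the binomial coefficients $\binom q{2j}$, $j\ge1$, lie between $0$ and $\binom q2$. Hence

$$\frac{(1+\delta)^q+(1-\delta)^q}{2}\le1+\frac{q(q-1)\delta^2}{2(1-\delta^2)} .$$

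Since $q-1=1/(p-1)$, (18) holds with

$$\rho^2=e^\chi,\qquad\chi=\frac{\delta^2}{(p-1)(1-\delta^2)}.$$

Choose $\delta^2=L^{-1/4}$ and $k=\lfloor\log_2M\rfloor$. Uniformly in this range, $\chi\to0$ and $k\chi\to\infty$. By (19),

$$C^0\ge\delta^2\,\frac{1-e^{-k\chi}}{e^\chi-1}=(1-o(1))(p-1)\ge(1-o(1))K .$$

**3) A larger building block.** Let $B$ be large and put $S=\ln B$. We show that (18) holds with $\rho=B^{1/p}$ and

$$n\delta^2\ge2S-19\ln S. \tag{20}$$

The argument is of the kind used for random polytopes in the cube [18]. Every probability vector has $\ell_q$ norm at most one, so only the first part of (18) needs proof.

Put $n=\lceil S^2\rceil$. Let $t$ be the largest integer with the parity of $n$ such that $t^2\le2n(S-9\ln S)$, and put $\delta=(t-1)/n$. Then (20) holds for large $S$.

Draw the columns of $G$ independently and uniformly from $\{\pm1\}^n$. Call a column $c$ *good* for $\varepsilon$ if $\varepsilon^{\mathsf T}c=t$. The standard estimate for types [19, Ch. 11] bounds the probability $P_0$ of this event by

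$$P_0\ge\frac{e^{-nD(t/n)}}{n+1},$$

where

$$D(y)=\tfrac12\left[(1+y)\ln(1+y)+(1-y)\ln(1-y)\right]\le\tfrac12y^2+y^4 .$$

Here $nD(t/n)\le S-9\ln S+4$. For large $S$ it follows that

$$BP_0\ge\frac{e^{-4}S^9}{n+1}\ge8n^3 .$$

Fix $\varepsilon$ and $j$, and let $Y$ be the sum of $\varepsilon_jc_j-\delta$ over the good columns. By symmetry, the conditional mean of $\varepsilon_jc_j$ for a good column is $t/n=\delta+1/n$. Hoeffding's lemma states that $Ee^{\gamma(X-EX)}\le e^{\gamma^2/2}$ for $|X|\le1$ and real $\gamma$. Applying it with $\gamma=-1/n$ gives

$$\Pr(Y\le0)\le Ee^{-Y/n}\le\left[1-P_0\left(1-e^{-1/(2n^2)}\right)\right]^B\le e^{-BP_0/(4n^2)}\le e^{-2n}.$$

There are only $n2^n<e^{2n}$ pairs $(\varepsilon,j)$, so some $G$ has $Y>0$ for all of them.

For this $G$ and any $\varepsilon$, the average $z$ of the good columns satisfies $\varepsilon_jz_j>\delta$ for every $j$. Given a real vector $y$, choose $\varepsilon$ to match its signs. Then $y^{\mathsf T}z\ge\delta\|y\|_1$. By separation, the convex hull of the columns contains the cube $[-\delta,\delta]^n$, which proves (18).

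**4) The range $p>\sqrt L$.** For $p=\infty$, take $B=M$ and $k=1$. Then (19) and (20) give the lower bound in (16).

For finite $p$, take $B=\lfloor\exp(L^{1/4})\rfloor$ and $k=\lfloor L/S\rfloor$. Uniformly in this range, $S/p\to0$ and $kS/L\to1$. By concavity,

$$1-e^{-2kS/p}\ge\frac{kS}{L}\left(1-e^{-2L/p}\right).$$

Thus (19) and (20) yield

$$C^0\ge(2S-19\ln S)\,\frac{1-e^{-2kS/p}}{e^{2S/p}-1}\ge(1-o(1))\,p\left(1-M^{-2/p}\right)\ge(1-o(1))K .$$

Together with part 2, this proves (15). ∎

## References

[1] A. H. Sayed and M. Rupp, "Error-energy bounds for adaptive gradient algorithms," *IEEE Trans. Signal Processing*, vol. 44, no. 8, 1996.

[2] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Processing*, vol. 44, no. 2, pp. 267–280, 1996.

[3] J. Kivinen, M. K. Warmuth, and B. Hassibi, "The $p$-norm generalization of the LMS algorithm for adaptive filtering," *IEEE Trans. Signal Processing*, vol. 54, no. 5, pp. 1782–1793, 2006.

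[4] A. J. Grove, N. Littlestone, and D. Schuurmans, "General convergence results for linear discriminant updates," *Machine Learning*, vol. 43, 2001.

[5] C. Gentile, "The robustness of the $p$-norm algorithms," *Machine Learning*, vol. 53, 2003.

[6] N. Azizan and B. Hassibi, "Stochastic gradient/mirror descent: Minimax optimality and implicit regularization," in *Proc. ICLR*, 2019.

[7] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, 1997.

[8] N. Littlestone, P. M. Long, and M. K. Warmuth, "On-line learning of linear functions," *Computational Complexity*, vol. 5, 1995.

[9] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, "Nemirovski's inequalities revisited," *Amer. Math. Monthly*, vol. 117, 2010.

[10] A. Juditsky and A. Nemirovski, "Large deviations of vector-valued martingales in 2-smooth normed spaces," arXiv:0809.0813, 2008.

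[11] K. Chaudhuri, Y. Freund, and D. Hsu, "A parameter-free hedging algorithm," in *Proc. NIPS*, 2009.

[12] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel J. Math.*, vol. 20, 1975.

[13] N. Srebro, K. Sridharan, and A. Tewari, "On the universality of online mirror descent," in *Proc. NIPS*, 2011.

[14] D. J. Foster, A. Rakhlin, and K. Sridharan, "Online learning: Sufficient statistics and the Burkholder method," in *Proc. COLT*, 2018.

[15] R. Bhatia, *Matrix Analysis*. New York: Springer, 1997.

[16] B. Davis, "On the $L^p$ norms of stochastic integrals and other martingales," *Duke Math. J.*, vol. 43, 1976.

[17] N. J. A. Harvey, C. Liaw, and V. S. Portella, "Continuous prediction with experts' advice," *J. Machine Learning Research*, vol. 25, 2024.

[18] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures and Algorithms*, vol. 3, 1992.

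[19] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Hoboken, NJ: Wiley, 2006.
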